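\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Simple Constant-Factor Approximation Algorithm\\ for Graph Label Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph label selection asks for $k$ vertices of an $n$-vertex graph to label, so that every set of unlabeled vertices is well connected to the rest of the graph. John, Meierhans and Probst Gutenberg obtained an $\tilde O(\log^{1.5} n)$-approximation by running a dynamic program on a tree cut sparsifier.

We give a short proof of their theorem that needs neither tool, and that lowers the approximation factor to $5+\varepsilon$. The algorithm sorts the vertices, labels all of them, and then drops unnecessary labels in a single pass. The only outside facts we use are Hall's theorem and that minimum $s$-$t$ cuts can be computed in polynomial time.
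\end{abstract}

\section{Introduction}

When labels are expensive, a learner has to decide which few data points are worth labeling. \citet{GB09} studied this question for data whose similarities form a weighted graph $G=(V,E,w)$. They measure a labeled set $L$ by the most isolated cluster that it misses,
\[
\Psi(L) := \min_{\emptyset\ne C\subseteq V\setminus L}\frac{w(C,V\setminus C)}{|C|}.
\]
In the Graph Label Selection Problem (GLS), the goal is to reach
\[
\OPT_k := \max_{L\subseteq V:\ |L|\le k}\Psi(L)
\]
for a given budget $k$.

\citet{CGVZ10} proved guarantees for unweighted trees. On general graphs, \citet{CLM25} reached the value $\OPT_k$ with $O(k\log n)$ labels, and showed constant-factor hardness of approximation. \citet[Theorem~1.1]{JMP26} then proved that, for polynomially bounded weights, a $\beta$-approximation with $\beta\in\tilde O(\log^{1.5}n)$ can be found in polynomial time without exceeding the budget. Their proof replaces $G$ by the tree cut sparsifier of \citet{RS14}, makes the tree binary, passes to a flow problem, and solves that problem by dynamic programming. Its deepest ingredient is the sparsifier, which itself relies on approximation algorithms for sparsest cut.

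In this article we work directly in $G$ and prove the following stronger statement by elementary counting.

\begin{theorem}\label{thm:main}
Fix a rational $\varepsilon\in(0,1]$. There is a deterministic polynomial-time algorithm that takes a graph $G=(V,E,w)$ with weights in $[1,W]$ and a budget $k\in\mathbb N$, and finds a set $L'$ satisfying
\begin{itemize}
\item $|L'|\le k$ and
\item $(5+\varepsilon)\cdot\Psi(L')\ge \OPT_k$.
\end{itemize}
It makes $O(\varepsilon^{-1}n\log(nW))$ minimum cut computations.
\end{theorem}

Taking $\varepsilon=1$ gives the theorem of \citet{JMP26} with $\beta=6$. We are not aware of an earlier constant-factor approximation. The proof also covers vertex importances (see Appendix~\ref{app:importance}).

\paragraph{Overview.}
In Section~\ref{sec:threshold} we guess a target value $\tau\approx\OPT_k/5$. In Section~\ref{sec:greedy} we start from $L=V$ and delete each vertex whose removal keeps $\Psi(L)\ge\tau$. The vertices are examined in increasing order of a \emph{score}, which bounds how much a single label can contribute.\footnote{The order matters. In an unweighted star, the center alone has $\Psi=1$. If it is deleted first at $\tau=1/5$, at least $n/6$ leaves must stay. Our score is $2$ for a leaf and $n$ for the center, so the leaves go first.} Every surviving vertex is the only label in some sparse set, and has the highest score in that set. If there were more survivors than optimal labels, Hall's theorem would give a subfamily of these sets in which the optimal labels can be charged to distinct survivors. Counting edges shows that the scores of these survivors are too small for that.

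\paragraph{Related Work.}
\begin{itemize}
\item \underline{Simultaneous Source Location:} For fixed $\tau$, minimizing $|L|$ subject to $\Psi(L)\ge\tau$ is a case of the problem of \citet{AGGMM09}. They solve it exactly on trees, and treat general graphs through a tree decomposition that violates capacities by a polylogarithmic factor. \citet{HNRS23} give faster and dynamic algorithms along the same lines.
\item \underline{Greedy Deletion:} Deleting vertices in sorted order, and certifying each survivor by a violated set, is the classical method for source location when each demand is served \emph{separately} \citep{TSSS98,AIMF02}. We borrow this scheme. There the vertices are sorted by demand, and the certificates can be taken disjoint. Ours may overlap heavily. The score and the treatment of the overlaps are what we add.
\item \underline{Tree Cut Sparsifiers:} We refer to \citet{RS14} and to the recent preprint \citet{OneTree} for constructions. Such trees lose a factor $\Omega(\log n)$ in the worst case \citep{RS14}, so inserting a better tree into the earlier analysis cannot give a constant factor.
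\end{itemize}

\section{Preliminaries}

\paragraph{Graphs.}
The graph $G=(V,E,w)$ is simple and undirected, has $n$ vertices, and need not be connected. Its weights are rational numbers in $[1,W]$.

\paragraph{Cuts.}
A set $S\subseteq V$ \emph{cuts} an edge if it contains exactly one endpoint. We write $\partial(S):=w(S,V\setminus S)$ for the total weight of these edges. An edge cut by $X\setminus Y$ is cut by $X$ or by $Y$, so
\begin{equation}\label{eq:diff}
\partial(X\setminus Y)\le\partial(X)+\partial(Y).
\end{equation}

\paragraph{Graph Label Selection.}
We set $\Psi(V)=\infty$, and use the objective in the form
\begin{equation}\label{eq:psi}
\Psi(L)\ge\tau\quad\iff\quad \partial(C)\ge\tau|C|\ \text{ for all } C\subseteq V\setminus L.
\end{equation}

\paragraph{Hall's Theorem \citep{Hall35}.}
Let $(X_i)_{i\in I}$ be a finite family of finite sets. If $|\bigcup_{i\in J}X_i|\ge|J|$ for all $J\subseteq I$, then there are pairwise distinct elements $x_i\in X_i$, $i\in I$.

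\section{Reducing to a Threshold Problem}\label{sec:threshold}

As is usual for bottleneck objectives \citep{HS86}, we first trade the budget for a target value.

\begin{definition}[Threshold Problem]
Given $G$ and $\tau>0$, find a set $L$ with $\Psi(L)\ge\tau$ such that $|L|\le|L^*|$ for every set $L^*$ with $\Psi(L^*)\ge5\tau$.
\end{definition}

\begin{lemma}\label{lem:reduction}
A set $L'$ as in Theorem~\ref{thm:main} can be found by solving $O(\varepsilon^{-1}\log(nW))$ threshold problems.
\end{lemma}
\begin{proof}
If $k\ge n$, return $V$. Otherwise $\OPT_k$ is of the form $\partial(C)/|C|$, so it is $0$ or lies in $[1/n,nW]$. Solve the threshold problem for every $\tau_i=(1+\varepsilon/5)^i/(5n)$ with $i\ge0$ and $5\tau_i\le nW$. Among the solutions of size at most $k$, return the one with the largest threshold, or $\emptyset$ if there is none.

If $\OPT_k=0$, there is nothing to prove. Otherwise take the largest $i$ with $5\tau_i\le\OPT_k$. Choosing an optimal set as $L^*$ shows that the solution for $\tau_i$ has size at most $k$. Hence $(5+\varepsilon)\Psi(L')\ge(5+\varepsilon)\tau_i=5\tau_{i+1}>\OPT_k$.
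\end{proof}

\section{Solving the Threshold Problem using Greedy Deletion}\label{sec:greedy}

Fix $\tau>0$. We begin with the quantity by which the vertices are sorted.

\begin{definition}[Score]
The score of a vertex $v$ is
\[
c(v):=\min_{S\subseteq V:\ v\in S}\big(\partial(S)+5\tau|S|\big).
\]
\end{definition}

For intuition, $c(v)$ is the largest flow that $v$ can collect when every vertex supplies up to $5\tau$ units. The whole algorithm is as follows.

\begin{quote}
\textsc{GreedyDeletion}$(G,\tau)$
\begin{enumerate}
\item Set $L\gets V$.
\item For each $v\in V$ in nondecreasing order of $c(v)$, with ties broken arbitrarily:\\
if $\Psi(L\setminus\{v\})\ge\tau$, delete $v$ from $L$.
\item Return $L$.
\end{enumerate}
\end{quote}

From now on $L$ denotes the output. We have $\Psi(L)\ge\tau$ by construction, so it remains to bound $|L|$. We first record why each vertex of $L$ was kept.

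\begin{lemma}\label{lem:witness}
For every $v\in L$ there is a set $C_v$ such that
\[
\partial(C_v)<\tau|C_v|,\qquad C_v\cap L=\{v\},\qquad\text{and}\qquad c(u)\le c(v)\ \text{ for all }u\in C_v.
\]
\end{lemma}
\begin{proof}
Let $L_v\supseteq L$ be the current set when $v$ is examined. Since $v$ is kept, some set $C_v$ disjoint from $L_v\setminus\{v\}$ has $\partial(C_v)<\tau|C_v|$. It contains $v$ because $\Psi(L_v)\ge\tau$. All its other vertices have already been deleted, so they lie outside $L$ and have score at most $c(v)$.
\end{proof}

Fix such sets $C_v$. Next, we control their overlaps with the standard device of passing to level sets.

\begin{lemma}\label{lem:overlap}
Let $\emptyset\ne A\subseteq L$ and $U=\bigcup_{v\in A}C_v$. For $v\in A$, let $P_v=C_v\setminus\bigcup_{u\in A\setminus\{v\}}C_u$ be the \emph{private part} of $C_v$. Then
\[
\partial(U)<\tau|U|\qquad\text{and}\qquad\sum_{v\in A}\partial(P_v)<2\tau|U|.
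\]
\end{lemma}
\begin{proof}
For $j\ge1$, let $U_j$ consist of the vertices that lie in at least $j$ of the sets $C_v$, $v\in A$. Then $U_1=U$, and the private parts partition $U_1\setminus U_2$. Let $b$ be the total weight of the edges joining two different private parts.

Consider an edge whose endpoints lie in $p$ and $q$ of the sets $C_v$, respectively. It is cut by exactly $|p-q|$ of the $U_j$ and by at least $|p-q|$ of the $C_v$. If it joins two different private parts, it is cut by none of the $U_j$ and by two of the $C_v$. Summing over the edges gives
\begin{equation}\label{eq:levels}
2b+\sum_{j\ge1}\partial(U_j)\ \le\ \sum_{v\in A}\partial(C_v)\ <\ \tau\sum_{v\in A}|C_v|\ =\ \tau\sum_{j\ge1}|U_j|.
\end{equation}
No vertex of $L$ lies in two of the $C_v$. So for $j\ge2$ the set $U_j$ avoids $L$, and $\partial(U_j)\ge\tau|U_j|$ by \eqref{eq:psi}. Removing the terms with $j\ge2$ from both ends of \eqref{eq:levels} proves the first claim. Removing only those with $j\ge3$, and using \eqref{eq:diff}, proves the second:
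\[
\sum_{v\in A}\partial(P_v)=2b+\partial(U_1\setminus U_2)\le 2b+\partial(U_1)+\partial(U_2)<\tau(|U_1|+|U_2|)\le2\tau|U|.\qedhere
\]
\end{proof}

In the other direction, a good solution has to place a large total score inside every sparse set.

\begin{lemma}\label{lem:cover}
If $\Psi(L^*)\ge5\tau$, then every $U\subseteq V$ satisfies
\[
5\tau|U|\le\partial(U)+\sum_{x\in L^*\cap U}c(x).
\]
\end{lemma}
\begin{proof}
For each $x\in L^*\cap U$, let $S_x\ni x$ attain the minimum defining $c(x)$. The set $R=U\setminus\bigcup_xS_x$ avoids $L^*$. By \eqref{eq:psi} and repeated use of \eqref{eq:diff},
\[
5\tau\Big(|U|-\sum_x|S_x|\Big)\le5\tau|R|\le\partial(R)\le\partial(U)+\sum_x\partial(S_x).
\]
Rearranging gives the claim.
\end{proof}

Hall's theorem now lets us play the last two lemmas against each other.

\begin{lemma}\label{lem:size}
If $\Psi(L^*)\ge5\tau$, then $|L|\le|L^*|$.
\end{lemma}
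\begin{proof}
For $A\subseteq L$ write $N(A)=L^*\cap\bigcup_{v\in A}C_v$. Suppose that $|L|>|L^*|$. Then $|N(L)|<|L|$, so there is an inclusion-minimal $A\subseteq L$ with $|N(A)|<|A|$. It is nonempty. Define $U$ and $P_v$ as in Lemma~\ref{lem:overlap}. For every $v\in A$, minimality gives
\[
|A|-1\le|N(A\setminus\{v\})|\le|N(A)|\le|A|-1.
\]
Thus $N(A\setminus\{v\})=N(A)=L^*\cap U$, and this set has $|A|-1$ elements. We draw two conclusions.
\begin{itemize}
\item Every private part $P_v$ avoids $L^*$, so $5\tau|P_v|\le\partial(P_v)$ by \eqref{eq:psi}. As $v\in P_v$ by Lemma~\ref{lem:witness}, we get $c(v)\le\partial(P_v)+5\tau|P_v|\le2\partial(P_v)$.
\item Fix $a\in A$. By minimality, the sets $L^*\cap C_v$ with $v\in A\setminus\{a\}$ satisfy Hall's condition, so they have distinct representatives $x_v$. These $|A|-1$ vertices make up all of $L^*\cap U$, and $c(x_v)\le c(v)$ by Lemma~\ref{lem:witness}. Since $c(a)\ge0$, we get $\sum_{x\in L^*\cap U}c(x)\le\sum_{v\in A}c(v)$.
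\end{itemize}
Applying Lemma~\ref{lem:cover}, these two bounds, and Lemma~\ref{lem:overlap} yields
\[
5\tau|U|\ \le\ \partial(U)+\sum_{v\in A}c(v)\ \le\ \partial(U)+2\sum_{v\in A}\partial(P_v)\ <\ \tau|U|+4\tau|U|,
\]
a contradiction.
\end{proof}

So \textsc{GreedyDeletion} solves the threshold problem.

\paragraph{Runtime.}
Both the scores and the deletion tests can be computed with the flow gadget of \citet{CLM25}. For $\rho>0$, join a new vertex $s$ to every vertex of $G$ by an edge of weight $\rho$. The minimum cut separating a set $X\subseteq V$ from $s$ has value
\[
F_\rho(X)=\min_{X\subseteq S\subseteq V}\big(\partial(S)+\rho|S|\big)=\rho n+\min_{C\subseteq V\setminus X}\big(\partial(C)-\rho|C|\big),
\]
where we substituted $C=V\setminus S$. Hence $c(v)=F_{5\tau}(\{v\})$, and by \eqref{eq:psi} we have $\Psi(X)\ge\tau$ if and only if $F_\tau(X)\ge\tau n$. One run of \textsc{GreedyDeletion} therefore consists of one sort and $2n$ minimum cut computations. The thresholds in Lemma~\ref{lem:reduction} have polynomial bit length, so Theorem~\ref{thm:main} follows from that lemma. \qed

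\section{Conclusion}

One sorted deletion pass per threshold approximates graph label selection within $5+\varepsilon$ while respecting the budget. In view of the hardness result of \citet{CLM25}, only the value of the constant remains to be determined, and we have not optimized it. Our analysis does not give the exact optimum on trees, as the dynamic programs of \citet{AGGMM09} and \citet{JMP26} do, and we make no claim about speed in practice. It would be interesting to reach a constant factor with only polylogarithmically many minimum cut computations.

\begin{thebibliography}{99}

\bibitem[Andreev et~al.(2009)]{AGGMM09}
K.~Andreev, C.~Garrod, D.~Golovin, B.~Maggs, and A.~Meyerson.
Simultaneous source location.
\emph{ACM Transactions on Algorithms}, 6(1), 2009.

\bibitem[Arata et~al.(2002)]{AIMF02}
K.~Arata, S.~Iwata, K.~Makino, and S.~Fujishige.
Locating sources to meet flow demands in undirected networks.
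\emph{Journal of Algorithms}, 42:54--68, 2002.

\bibitem[Cesa-Bianchi et~al.(2010)]{CGVZ10}
N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella.
Active learning on trees and graphs.
In \emph{COLT}, pp.~320--332, 2010.

\bibitem[Cohen-Addad et~al.(2025)]{CLM25}
V.~Cohen-Addad, S.~Lattanzi, and S.~Meierhans.
Algorithms and hardness for active learning on graphs.
In \emph{ICML}, PMLR 267:11200--11214, 2025.

\bibitem[Guillory and Bilmes(2009)]{GB09}
A.~Guillory and J.~Bilmes.
Label selection on graphs.
In \emph{NIPS}, 2009.

\bibitem[Hall(1935)]{Hall35}
P.~Hall.
On representatives of subsets.
\emph{Journal of the London Mathematical Society}, 10:26--30, 1935.

\bibitem[Henzinger et~al.(2023)]{HNRS23}
M.~Henzinger, S.~Neumann, H.~R\"acke, and S.~Schmid.
Dynamic maintenance of monotone dynamic programs and applications.
arXiv:2301.01744, 2023.

\bibitem[Hochbaum and Shmoys(1986)]{HS86}
D.~S. Hochbaum and D.~B. Shmoys.
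A unified approach to approximation algorithms for bottleneck problems.
\emph{Journal of the ACM}, 33(3):533--550, 1986.

\bibitem[John et~al.(2026)]{JMP26}
J.~John, S.~Meierhans, and M.~Probst Gutenberg.
An approximation algorithm for graph label selection.
In \emph{ICML}, 2026. arXiv:2605.18623.

\bibitem[One Tree for All Cuts(2026)]{OneTree}
\emph{One tree for all cuts: tight bounds and polynomial-time constructions}.
Preprint, arXiv:2612.47002.

\bibitem[R\"acke and Shah(2014)]{RS14}
H.~R\"acke and C.~Shah.
Improved guarantees for tree cut sparsifiers.
In \emph{ESA}, 2014.

\bibitem[Tamura et~al.(1998)]{TSSS98}
H.~Tamura, H.~Sugawara, M.~Sengoku, and S.~Shinoda.
Plural cover problem on undirected flow networks.
\emph{IEICE Transactions}, J81-A, 1998. In Japanese.

\end{thebibliography}

\appendix

\section{Extending to Vertex Importance}\label{app:importance}

\citet{JMP26} also consider importances $f:V\to\mathbb Q_{\ge0}$. Write $f(C)=\sum_{v\in C}f(v)$. Let $\Psi^f(L)$ be the minimum of $\partial(C)/f(C)$ over all $C\subseteq V\setminus L$ with $f(C)>0$, or $\infty$ if there is no such set.

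\begin{corollary}
Given $G$, $f$ and a rational $\tau>0$, one can find in polynomial time a set $L$ with $\Psi^f(L)\ge\tau$ that is no larger than any set $L^*$ with $\Psi^f(L^*)\ge5\tau$. Consequently, maximizing $\Psi^f$ under a budget $k$ admits a polynomial-time $(5+\varepsilon)$-approximation.
\end{corollary}
\begin{proof}
In \eqref{eq:psi} and Section~\ref{sec:greedy}, replace every cardinality $|S|$ that is multiplied by $\tau$ or $\rho$ with $f(S)$. In particular, $\tau n$ becomes $\tau f(V)$, and the gadget edge from $s$ to $v$ gets weight $\rho f(v)$. The proofs use only that these terms are nonnegative and additive in $S$, so the first claim follows.

For the second, return the support of $f$ if it has at most $k$ vertices. Otherwise the optimum is $0$ or lies in $[1/f(V),\,n^2W/f_{\min}]$, where $f_{\min}$ is the least positive importance. Run the search of Lemma~\ref{lem:reduction} over this range.
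\end{proof}

By the max-flow min-cut theorem, $\Psi^f(L)\ge1/\gamma$ holds exactly when sources at $L$ can serve all demands $f(v)$ simultaneously under capacities $\gamma w$. The case $\tau=1/5$ therefore solves undirected simultaneous source location with at most the optimal number of sources, while exceeding capacities by a factor of at most $5$. The corresponding factor in \citet{AGGMM09} is $O(\log^2n\log\log n)$.

\end{document}
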